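\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MI}{\mathsf{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Minimax Rates for Separable Embedding Estimation\\with an Arbitrary Link}
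\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A response depends on two independent Gaussian feature vectors, of dimensions $n_1$ and $n_2$, through a low-dimensional linear embedding of each. Li, Wen, Cheng and Bresler showed that $m$ samples determine both embeddings to within $\sqrt{(n_1+n_2)/m}$ times logarithmic factors, if the response is light-tailed and a certain cross-moment matrix is non-singular. We remove the logarithms and both conditions, and find the optimal sample complexity of each embedding separately. Every link has an exponent $L\in\{0,1,2,\dots,\infty\}$, and all values occur. Whenever the first embedding is identifiable, order $n_1^{1/(L+1)}(n_1+n_2)^{L/(L+1)}$ samples are necessary and sufficient to estimate it. For finite $L$, one estimator that knows neither the link nor $L$ has error $O(\sqrt{n_1/m}\,(1+n_2/m)^{L/2})$. This is the minimax rate for each individual link with a regular likelihood. In particular, one embedding can be learned through its interaction with another that is itself far from learnable. The general estimator is not computationally efficient. Under the original non-singularity condition we give a polynomial-time one with the optimal error $O(\sqrt{n_1/m}+\sqrt{n_1n_2}/m)$, assuming only second moments.
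\end{abstract}

\section{Introduction}

Supervised dimensionality reduction looks for a few linear features that carry all the information about a response $y$. Sliced inverse regression \cite{Li1991} and principal Hessian directions \cite{Li1992} are classical examples. When the features come from two sources, $a\in\R^{n_1}$ and $b\in\R^{n_2}$, it is natural to ask for one embedding per source, so that $y$ depends only on $U^Ta\in\R^r$ and $V^Tb\in\R^r$.

Li, Wen, Cheng and Bresler \cite{LWCB}, building on \cite{Plan}, estimate $U$ and $V$ by the singular vectors of $\frac1m\sum_i a_iy_ib_i^T$. They call this joint dimensionality reduction (JDR). Their analysis assumes independent Gaussian features, $r=O(1)$, finite second moments, and non-singularity of $Q=\E[(U^Ta)\,y\,(V^Tb)^T]$. Their Theorem 1 bounds the error of both embeddings by $O(\sqrt{n_1n_2/m})$. For a light-tailed response and $m>n_1+n_2$, their Theorem 2 sharpens this to
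\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{(n_1+n_2)\log^2m\,\log^4(n_1+n_2)}{m}}\right).
\end{equation}

The theory of Gaussian multi-index models, which applies to the concatenation of $a$ and $b$, has since advanced considerably; see \cite{BrunaHsu}. In dimension $n=n_1+n_2$, exhaustive search attains error of order $\sqrt{n/m}$ under mild conditions \cite{DPLB,BrunaHsu}. Polynomial-time methods succeed with order $n^{\max\{1,k/2\}}$ samples, where $k$ is the generative leap exponent, and there are corresponding low-degree lower bounds \cite{DLB,LVM}. Sharp thresholds are known when $m$ is proportional to $n$ \cite{Barbier,MM,Troiani,KZM,KMP}. These results estimate the whole index space. They therefore need $m$ of order at least $n_1+n_2$, even to learn the smaller embedding.

In linear models one can do better. Cai and Zhang \cite{CaiZhang} obtained separate optimal rates for the left and right singular subspaces of a noisy low-rank matrix, and separate bounds are also known in canonical correlation analysis \cite{CaiZhang,MaLi}. We know of no such result for a general nonlinear link. This paper supplies one. The rate familiar from linear models turns out to be one level of an infinite hierarchy. We prove the following.

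\begin{enumerate}
\item Under the hypotheses of Theorem 1 of \cite{LWCB}, a polynomial-time variant of JDR estimates $U$ with error $O(\sqrt{n_1/m}+\sqrt{n_1n_2}/m)$. In the range $m>n_1+n_2$ covered by \eqref{eq:old} this is $O(\sqrt{n_1/m})$, with no logarithm, no dependence on $n_2$, and no light-tail condition (Theorem \ref{thm:svd}).

\item We attach an exponent $L$ to every link. A single estimator has error $O(\sqrt{n_1/m}\,(1+n_2/m)^{L/2})$ for all links with $L<\infty$. It has error $O(\sqrt{n_1/m})$ for all identifiable links once $m\ge C(n_1+n_2)$. No moment, smoothness or non-singularity condition is needed (Theorem \ref{thm:upper}).

\item We prove matching lower bounds for each fixed link. They are information-theoretic, and apply to estimators that know the link and have unlimited computing time (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Embedding Models and the Nuisance Exponent}\label{sec:model}

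We use the model analyzed in \cite{LWCB}. A \emph{frame} is a matrix with $r$ orthonormal columns. Let $a\sim N(0,I_{n_1})$ and $b\sim N(0,I_{n_2})$ be independent, with $n_1,n_2>r$. For unknown frames $U$ and $V$, the real response $y$ obeys the Markov chain
\begin{equation}\label{eq:markov}
(a,b)\rightarrow(z,w)\rightarrow y,\qquad z=U^Ta,\quad w=V^Tb .
\end{equation}
The \emph{link} is the conditional law of $y$ given $(z,w)$. We write $\xi=(z,y)$. We observe $m\ge1$ independent copies $(a_i,b_i,y_i)$, and denote coordinates of random vectors by superscripts. With $P_U=UU^T$, the loss is
\[
d(U,\hU)=\norm{\hU-P_U\hU}_\rmF=\norm{P_U-P_{\hU}}_\rmF/\sqrt2\ \le\ \sqrt r .
\]
The symbol $\norm{\cdot}$ is the Euclidean or operator norm. As in \cite{LWCB}, the link and $r$ are fixed. Constants $c,C>0$ may depend on them, but not on $m,n_1,n_2,U,V$. We state all results for $U$. Results for $V$ follow by exchanging the two feature vectors.

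A function of $z$ is \emph{constant along} a unit vector $e$ if it agrees almost everywhere with a function of $z_e=z-\langle z,e\rangle e$. The link is \emph{identifiable} if there is no unit vector $e$ for which $\langle z,e\rangle$ is independent of $(z_e,w,y)$. Otherwise the law of the data does not determine the range of $U$.

When $U$ is the target, $V$ is a nuisance parameter. The next definition measures how much of $V$ one has to know.

\begin{definition}[Nuisance Exponent]\label{def:L}
Let $T_0=\{0\}\subset\R^r$, and let $\cP_0$ be the constant polynomials. For $k\ge1$, define
\begin{align*}
T_k&=\operatorname{span}\big\{\E[g(z,y)\,p(w)\,w]:\ g\text{ bounded},\ p\in\cP_{k-1}\big\},\\
\cP_k&=\operatorname{span}\Big\{\textstyle\prod_l\langle t_l,w\rangle:\ t_l\in T_{k_l},\ k_l\ge1,\ \sum_lk_l\le k\Big\},
\end{align*}
where the empty product is $1$. A unit vector $e\in\R^r$ is \emph{invisible at level $k$} if $\E[g(y)p(w)\mid z]$ is constant along $e$ for all bounded $g$ and all $p\in\cP_k$. The \emph{nuisance exponent} $L$ is the smallest $k\ge0$ at which no unit vector is invisible. If there is no such $k$, then $L=\infty$.
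\end{definition}

Both sequences increase with $k$. After a rotation of $w$ we may assume, and always do, that every $T_k$ is spanned by standard basis vectors. Give coordinate $j$ the \emph{weight}
\[
\omega_j=\min\{k:e_j\in T_k\}\in\{1,2,\dots,\infty\}.
\]
Let $h_\alpha$, $\alpha\in\mathbb N^r$, be the orthonormal Hermite polynomials. Then $\cP_k$ is spanned by the $h_\alpha$ with $\omega\cdot\alpha\le k$, where $\infty\cdot0=0$. Since $e_j\perp T_{k+1}$ when $k+1<\omega_j$,
\begin{equation}\label{eq:weight}
\E[h_\alpha(w)\,w^{(j)}\mid\xi]\neq0\quad\Longrightarrow\quad\omega\cdot\alpha\ge\omega_j-1 .
\end{equation}
Informally, when $m\ll n_2$, column $j$ of $V$ can be estimated with correlation $(m/n_2)^{\omega_j/2}$. The exponent $L$ is the weighted degree in $w$ needed to expose every direction of $z$.

The space $T_1$ is the ``trivial subspace'' of Troiani et al.\ \cite{Troiani} for the response $(z,y)$. Building subspaces one step at a time is the idea behind the staircase and leap decompositions of \cite{Abbe,Troiani,DLB}. Those decompositions record the hardest step. Here no step is ever completed, and the weights record how the losses from successive steps multiply.

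\section{Joint Dimensionality Reduction via a Split Proxy}

Algorithm \ref{alg:svd} changes JDR in two ways. It truncates the response, as in \cite{GMW}. It also multiplies two independent proxies, which has the same purpose as deleting the diagonal of the U-statistic in \cite{DLB}. In both of our algorithms, the output is an arbitrary frame if $m<4$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Split-Proxy JDR}\label{alg:svd}
\KwIn{samples $\{(a_i,b_i,y_i)\}_{i=1}^m$, dimension $r$}
1. Set $\tau=\sqrt{m/n_1}$ and $\tilde y_i=\max\{-\tau,\min\{y_i,\tau\}\}$\;
2. Take disjoint batches $I_1,I_2$ of size $N=\lfloor m/2\rfloor$, and form $\hX_l=\frac1N\sum_{i\in I_l}a_i\tilde y_ib_i^T$\;
\KwOut{the top $r$ left singular vectors $\hU$ of $\hX_1\hX_2^T$}
\end{algorithm}

\textbf{Error Analysis.} The hypotheses below are those of Theorem 1 of \cite{LWCB}.

\begin{theorem}\label{thm:svd}
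Suppose that $\E[y^2(1+\norm z^2)(1+\norm w^2)]<\infty$ and that $Q=\E[zyw^T]$ is non-singular. For all $m$, Algorithm \ref{alg:svd} satisfies
\[
\E\,d(U,\hU)\le C\left(\sqrt{\frac{n_1}{m}}+\frac{\sqrt{n_1n_2}}{m}\right).
\]
\end{theorem}

This bound has the same form as the linear-model rate of \cite{CaiZhang}. It cannot be improved under these hypotheses, as the logistic example in Section \ref{sec:examples} shows. The hypotheses force $T_1=\R^r$ and $L\le1$. Indeed, by truncation, the rows of $Q$ lie in $T_1$, and a direction $e$ invisible at level $1$ would satisfy $e^TQ=0$.

\textbf{Time Complexity.} Algorithm \ref{alg:svd} forms the proxies in $O(mn_1n_2)$ operations, as JDR does. It then needs one matrix product and one $n_1\times n_1$ singular value decomposition.

\section{Embedding Estimation for Arbitrary Links}

Our second estimator uses the empirical characteristic function, a tool brought to dimensionality reduction in \cite{ZhuZeng}. Searching over all frequencies of $b$ would cost order $n_2$ samples. We instead build from the data a set of frequencies, called \emph{probes}, whose Gaussian width is only $O(\sqrt{n_1})$.

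Let $\cB^n$ be the closed unit ball of $\R^n$. For $H\subset\cB^{n_2}$ put $\Theta(H)=[-1,1]\times\cB^{n_1}\times H$. Let $\bar y=\tanh y$ and $\chi_i=(\bar y_i,a_i,b_i)$. For a batch $I$ and $\vartheta=(t,\theta,\eta)$, define
\[
\hF_I(t,\theta,\eta)=e^{(\norm\theta^2+\norm\eta^2)/2}\,\frac1{|I|}\sum_{i\in I}e^{\ii\langle\vartheta,\chi_i\rangle}.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Embedding Estimation with Probes}\label{alg:probe}
\KwIn{samples $\{(a_i,b_i,y_i)\}_{i=1}^m$, dimension $r$}
\textbf{1. Splitting:} let $K=\lfloor\log_2m\rfloor-2$. Take disjoint batches $I_0,\dots,I_K$ with $|I_k|=\lfloor2^{-k-2}m\rfloor$, and let $I_*$ be the rest. Let $B_k$ have rows $b_i^T$, $i\in I_k$\;
\textbf{2. Pilot:} set $H_0=\frac12\hV_0\cB^r$, where $\hV_0$ minimizes over frames $V'$
\[
\sup_{\Theta(\cB^{n_2})}\big|\hF_{I_0}(t,\theta,\eta)-\hF_{I_0}(t,\theta,P_{V'}\eta)\big|
\]
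\textbf{3. Probes:} for $k=1,\dots,K$, set
\begin{align*}
\cF_k&=\big\{(\varphi(\langle\vartheta,\chi_i\rangle))_{i\in I_k}:\ \vartheta\in\Theta(H_{k-1}),\ \varphi\in\{\cos,\sin\}\big\},\\
H_k&=H_{k-1}+2^{-k-1}\operatorname{conv}\Big\{\pm\frac{B_k^Tf}{\sqrt{|I_k|}\,\norm{B_k}}:\ f\in\cF_k\Big\}
\end{align*}
\textbf{4. Embedding:} let $\hU$ minimize over frames $U'$
\[
\sup_{\Theta(H_K)}\big|\hF_{I_*}(t,\theta,\eta)-\hF_{I_*}(t,P_{U'}\theta,\eta)\big|
\]
\KwOut{$\hU$}
\end{algorithm}

The sets $H_k$ are increasing, symmetric, convex, compact, and contained in $\cB^{n_2}$. The minimizers exist by compactness, and we fix measurable selections.

\textbf{Error Analysis.} For $L<\infty$ define
\[
\varepsilon_L=\sqrt{\frac{n_1}{m}}\Big(1+\frac{n_2}{m}\Big)^{L/2},\qquad m_L^*=n_1^{1/(L+1)}(n_1+n_2)^{L/(L+1)},
\]
and put $m^*_\infty=n_1+n_2$.

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:probe} has the following guarantees.
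\begin{itemize}
\item[(a)] For every link with $L<\infty$ and all $m$, \ $\E\,d(U,\hU)\le C\varepsilon_L$.
\item[(b)] For every identifiable link and all $m\ge C(n_1+n_2)$, \ $\E\,d(U,\hU)\le C\sqrt{n_1/m}$.
\end{itemize}
\end{theorem}

\textbf{Optimality.} For a given link, let $\mathcal R=\inf_{\hU}\sup_{U,V}\E\,d(U,\hU)$, where the estimator may use the link. Noiseless links can allow exact recovery from finitely many samples. A lower bound on the rate, unlike one on the sample complexity, therefore needs an assumption.

\begin{definition}[Regular Link]
A link is \emph{regular} if it has a density $\mathsf p(y\mid z,w)$ with respect to a $\sigma$-finite measure, the density is continuously differentiable in $z$, and the score $s=\nabla_z\mathsf p/\mathsf p$ satisfies $\E\norm s^{2+\gamma}<\infty$ for some $\gamma>0$. Where $\mathsf p=0$ the gradient vanishes too, and we set $s=0$.
\end{definition}

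\begin{theorem}\label{thm:lower}
The minimax risk obeys the following bounds.
\begin{itemize}
\item[(a)] For every link, $\mathcal R\ge1/8$ whenever $m\le c\,m_L^*$.
\item[(b)] For every regular link, $\mathcal R\ge c\min\{1,\sqrt{n_1/m}\}$. If also $L<\infty$, then $\mathcal R\ge c\min\{1,\varepsilon_L\}$.
\end{itemize}
\end{theorem}

Since $\varepsilon_L^2\le2^L(n_1/m+n_1n_2^L/m^{L+1})$, the two theorems give our main result.

\begin{corollary}\label{cor:main}
For every identifiable link, the number of samples needed to make $\mathcal R<1/8$ is of order $m_L^*$. For every regular link with $L<\infty$, uniformly in $m,n_1,n_2$,
\[
\mathcal R\asymp\min\left\{1,\ \sqrt{\frac{n_1}{m}}\Big(1+\frac{n_2}{m}\Big)^{L/2}\right\}.
\]
For a regular identifiable link with $L=\infty$, we have $\mathcal R\asymp1$ if $m\le c(n_1+n_2)$, and $\mathcal R\asymp\sqrt{n_1/m}$ if $m\ge C(n_1+n_2)$.
\end{corollary}

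The proof of Theorem \ref{thm:lower} uses posterior replicas and the cavity method \cite{Talagrand}. Its recursion for overlaps is a finite-sample counterpart, for small $m/n_2$, of the state evolution equations in \cite{Aubin,Troiani}. The case $L=\infty$ uses a second moment argument in the manner of \cite{MM}. We pass from Fisher information to mutual information by a logarithmic Sobolev inequality, as in \cite{Aras}.

\textbf{Time Complexity.} We do not claim that Algorithm \ref{alg:probe} runs in polynomial time. No polynomial-time method is expected to match it on all links, because the links that ignore $b$ already include the hard multi-index models of \cite{DPLB,DLB}.

\section{Examples}\label{sec:examples}

\textbf{Links from \cite{LWCB}.} Consider the logistic link $\Pb(y=1\mid z,w)=1/(1+e^{-z^Tw})$ with $y\in\{0,1\}$. It is regular, and $Q$ is a positive multiple of $I_r$. The symmetry $w\mapsto-w$ shows that $y$ is independent of $z$. Hence $L=1$, and Algorithm \ref{alg:svd} is minimax optimal. Next let $\E[y\mid z,w]=\sum_j(z^{(j)}w^{(j)})^2$, a case in which JDR fails. Then $\E[y\mid z]=\norm z^2$, so $L=0$.

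\textbf{Every Exponent Occurs.} Let $\phi_k(x)$ be the positive multiple of $h_k(\sqrt2x)e^{-x^2/2}$ with supremum norm $1$. Under $N(0,1)$, it is orthogonal to all polynomials of degree less than $k$, but not to $h_k$. Take $r=1$ and $y\in\{\pm1\}$ with
\begin{equation}\label{eq:example}
\E[y\mid z,w]=\tfrac13\big(\phi_1(w)+\phi_1(z)\phi_k(w)\big).
\end{equation}
This link is regular, $T_1=\R$, and $L=k$.

The source of the rate is easy to see here. Let $\hat v$ be the normalization of $\sum_iy_ib_i$ over half of the data. Its inner product with $V$ is of order $\sqrt{m/(m+n_2)}$. Over the other half, the average of $y_ih_k(\hat v^Tb_i)a_i$ has conditional mean equal to a nonzero constant times $\langle\hat v,V\rangle^kU$. Its noise is of order $\sqrt{n_1/m}$. The ratio of noise to signal is $\varepsilon_k$.

For $k\ge2$, deleting $\phi_1(w)$ from \eqref{eq:example} makes every $T_j$ trivial and gives $L=\infty$. So for $k=2$ and $n_1\le n_2$, a term that does not involve $a$ at all lowers the sample complexity of $U$ from $n_2$ to $n_1^{1/3}n_2^{2/3}$.

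\textbf{Unequal Weights.} Take $r=2$ and $y\in\{\pm1\}$ with
\[
\E[y\mid z,w]=\tfrac15\big(\phi_1(w^{(1)})+\phi_2(w^{(1)})\phi_1(w^{(2)})+\phi_1(z^{(1)})\phi_2(w^{(2)})+\phi_1(z^{(2)})\big).
\]
The first two terms give $\omega=(1,3)$. The coordinate $z^{(1)}$ is first exposed by $(w^{(2)})^2$, so $L=6$.

\begin{thebibliography}{99}
\small
\bibitem{Li1991} K.-C. Li, ``Sliced inverse regression for dimension reduction,'' \emph{J. Amer. Statist. Assoc.}, vol. 86, 1991.
\bibitem{Li1992} K.-C. Li, ``On principal Hessian directions for data visualization and dimension reduction,'' \emph{J. Amer. Statist. Assoc.}, vol. 87, 1992.
\bibitem{LWCB} Y. Li, B. Wen, H. Cheng, and Y. Bresler, ``Joint dimensionality reduction for separable embedding estimation,'' arXiv:2101.05500, 2021.
\bibitem{Plan} Y. Plan, R. Vershynin, and E. Yudovina, ``High-dimensional estimation with geometric constraints,'' \emph{Inf. Inference}, vol. 6, 2017.
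\bibitem{BrunaHsu} J. Bruna and D. Hsu, ``Survey on algorithms for multi-index models,'' arXiv:2504.05426, 2025.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' in \emph{COLT}, 2024.
\bibitem{DLB} A. Damian, J. D. Lee, and J. Bruna, ``The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models,'' arXiv:2506.05500, 2025.
\bibitem{LVM} H. Latourelle-Vigeant and T. Misiakiewicz, ``Statistical-computational trade-offs in learning multi-index models via harmonic analysis,'' arXiv:2602.09959, 2026.
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{PNAS}, vol. 116, 2019.
\bibitem{MM} M. Mondelli and A. Montanari, ``Fundamental limits of weak recovery with applications to phase retrieval,'' in \emph{COLT}, 2018.
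\bibitem{Troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, and F. Krzakala, ``Fundamental computational limits of weak learnability in high-dimensional multi-index models,'' arXiv:2405.15480, 2024.
\bibitem{KZM} F. Kova\v{c}evi\'c, Y. Zhang, and M. Mondelli, ``Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery,'' arXiv:2502.01583, 2025.
\bibitem{KMP} F. Krzakala, P. Mergny, and V. Piccolo, ``Spectral phase transitions in Gaussian multi-index models,'' arXiv:2608.12183, 2026.
\bibitem{CaiZhang} T. T. Cai and A. Zhang, ``Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{MaLi} Z. Ma and X. Li, ``Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates,'' arXiv:1605.03662, 2016.
\bibitem{Abbe} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz, ``SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics,'' in \emph{COLT}, 2023.
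\bibitem{GMW} L. Goldstein, S. Minsker, and X. Wei, ``Structured signal recovery from non-linear and heavy-tailed measurements,'' arXiv:1609.01025, 2016.
\bibitem{ZhuZeng} Y. Zhu and P. Zeng, ``Fourier methods for estimating the central subspace and the central mean subspace in regression,'' \emph{J. Amer. Statist. Assoc.}, vol. 101, 2006.
\bibitem{Talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, vol. I. Springer, 2011.
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: Computational to statistical gaps in learning a two-layers neural network,'' in \emph{NeurIPS}, 2018.
\bibitem{Aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er-Rao bounds, and inequalities for log-concave priors,'' in \emph{ISIT}, 2019.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
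\bibitem{Anderson} T. W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley, 2003.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\end{thebibliography}

\newpage
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:svd}}

We use the Chevet--Gordon inequality \cite[Chapter 3]{LT}. If $G$ is a standard Gaussian matrix with $l$ columns and $D$ is fixed, then $\E\norm{DG}\le\norm D_\rmF+\sqrt l\,\norm D$.

Let $Q_\tau=\E[z\tilde yw^T]$. By dominated convergence there is $\tau_0\ge2$ such that $\sigma_{\min}(Q_\tau)\ge\sigma_{\min}(Q)/2$ for $\tau\ge\tau_0$. If $\tau<\tau_0$ the theorem follows from $d\le\sqrt r$, so assume $\tau\ge\tau_0$. Complete $U$ and $V$ to orthogonal matrices by $U_\perp$ and $V_\perp$. By \eqref{eq:markov}, the vectors $U_\perp^Ta$ and $V_\perp^Tb$ are standard Gaussian, independent of each other and of $(z,w,y)$. Write
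\[
\hX_1\hX_2^T=(\hX_1V)(\hX_2V)^T+(\hX_1V_\perp)(\hX_2V_\perp)^T .
\]

We have $\E\hX_lV=UQ_\tau$ and
\[
\E\norm{\hX_lV-UQ_\tau}_\rmF^2\le\E[y^2\norm a^2\norm w^2]/N\le Cn_1/m .
\]
Since $n_1\le m$, the first product differs from $M=UQ_\tau Q_\tau^TU^T$ by at most $C\sqrt{n_1/m}$ in expected norm.

For the second product, let $\Sigma_l=\frac1N\sum_{i\in I_l}\tilde y_i^2a_ia_i^T$. Given all $(a_i,y_i)$, the matrices $\hX_lV_\perp$ are distributed as $\Sigma_l^{1/2}G_l/\sqrt N$, with independent standard Gaussian $n_1\times(n_2-r)$ matrices $G_l$. Given $G_2$, the product $G_1G_2^T$ is distributed as $G(G_2G_2^T)^{1/2}$, with $G$ standard Gaussian of size $n_1\times n_1$. Thus
\[
\E\norm{G_1G_2^T}\le2\sqrt{n_1}(\sqrt{n_1}+\sqrt{n_2}).
\]
Split $a_i$ into $z_i$ and $U_\perp^Ta_i$, and apply Chevet--Gordon to the second part with $D=\operatorname{diag}(\tilde y_i)$. This gives
\[
\E\norm{\Sigma_l}^{1/2}\le(\E y^2\norm z^2)^{1/2}+(\E y^2)^{1/2}+\tau\sqrt{n_1/N}\le C .
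\]
The batches are independent, so altogether $\E\norm{\hX_1\hX_2^T-M}\le C(\sqrt{n_1/m}+\sqrt{n_1n_2}/m)$.

Let $\widehat M=P_{\hU}\hX_1\hX_2^T$, a best rank-$r$ approximation of $\hX_1\hX_2^T$. Then
\[
\sigma_{\min}(Q_\tau)^2\norm{(I-P_{\hU})U}\le\norm{(I-P_{\hU})(M-\widehat M)}\le2\norm{\hX_1\hX_2^T-M}.
\]
Finally, $d(U,\hU)\le\sqrt r\,\norm{(I-P_{\hU})U}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Define
\[
F(t,x,u)=e^{(x^Tx+u^Tu)/2}\,\E\,e^{\ii(t\bar y+x^Tz+u^Tw)} .
\]
This function is entire, because $\bar y$ is bounded and $z,w$ are Gaussian. By \eqref{eq:markov}, $\E\hF_I(t,\theta,\eta)=F(t,U^T\theta,V^T\eta)$. The Hermite generating function gives
\[
F(t,x,u)=\sum_\alpha F_\alpha(t,x)u^\alpha,\qquad F_\alpha(t,x)=\frac{\ii^{|\alpha|}}{\sqrt{\alpha!}}\,e^{x^Tx/2}\,\E\big[e^{\ii(t\bar y+x^Tz)}h_\alpha(w)\big].
\]
Below, $\sup_{t,x}$ runs over $|t|\le1$ and $\norm x\le1/2$, and $e$ runs over unit vectors. For bounded $S\subset\R^r$, put
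\[
\kappa(S)=\min_e\ \sup_{u\in S}\ \sup_{t,x}\ |F(t,x,u)-F(t,x_e,u)|,\qquad x_e=x-\langle x,e\rangle e .
\]

\begin{lemma}\label{lem:fourier}
If $L<\infty$, then $\min_e\max_{\omega\cdot\alpha\le L}\sup_{t,x}|F_\alpha(t,x)-F_\alpha(t,x_e)|>0$. If $L=\infty$, some $e$ is invisible at every level. If the link is identifiable, then $\kappa(\frac12\cB^r)>0$.
\end{lemma}

\begin{proof}
By analyticity, $F_\alpha(t,x)=F_\alpha(t,x_e)$ near the origin if and only if this holds everywhere. By Fourier uniqueness, it then says that the signed measure $\E[h_\alpha(w);(\bar y,z)\in\cdot\,]$ is the product of $N(0,1)$ in $\langle z,e\rangle$ and its marginal in $(\bar y,z_e)$. Equivalently, $\E[g(y)h_\alpha(w)\mid z]$ is constant along $e$ for all bounded $g$.

So $e$ is invisible at level $k$ exactly when the continuous function
\[
e\mapsto\max_{\omega\cdot\alpha\le k}\sup_{t,x}|F_\alpha(t,x)-F_\alpha(t,x_e)|
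\]
vanishes. The zero sets are compact and nested, which gives the first two claims. In the same way, $F(t,x,u)=F(t,x_e,u)$ near the origin means that $\langle z,e\rangle$ is independent of $(z_e,w,y)$. This gives the third claim.
\end{proof}

Let $\Delta$ be the supremum of $|\hF_{I_*}(t,\theta,\eta)-F(t,U^T\theta,V^T\eta)|$ over $\Theta(H_K)$. Let $\Delta_0$ be the corresponding supremum for $I_0$ over $\Theta(\cB^{n_2})$.

\begin{lemma}\label{lem:width}
$\E\Delta\le C\sqrt{n_1/m}$ and $\E\Delta_0\le C\sqrt{(n_1+n_2)/m}$.
\end{lemma}

\begin{proof}
In this proof $g$ denotes a standard Gaussian vector, independent of the data. Let $\cW(H)=\E_g\sup_{\eta\in H}\langle g,\eta\rangle$. The Gaussian contraction principle \cite[Corollary 3.17]{LT} states that applying a $1$-Lipschitz function vanishing at $0$ to each coordinate of a set $S$ increases $\E\sup_{f\in S}|\langle g,f\rangle|$ by at most an absolute factor. Apply it to $\sin$ and $\cos-1$. For fixed symmetric $H\subset\cB^{n_2}$ and $\varphi\in\{\cos,\sin\}$,
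\begin{equation}\label{eq:contraction}
\E\sup_{\vartheta\in\Theta(H)}\Big|\sum_{i\in I}g_i\varphi(\langle\vartheta,\chi_i\rangle)\Big|\le C\sqrt{|I|}\,\big(\sqrt{n_1}+\cW(H)\big).
\end{equation}
Here we used that $\sum_ig_ia_i$ and $\sum_ig_ib_i$ are $\norm g$ times standard Gaussian vectors. Symmetrization now gives the bound on $\E\Delta_0$. Since $H_K$ is independent of the batch $I_*$, and $|I_*|\ge m/2$, it also gives $\E\Delta\le C(\sqrt{n_1}+\E\cW(H_K))/\sqrt m$.

Width is additive under Minkowski sums and unchanged by convex hulls. Given the data, $B_kg/\norm{B_k}$ is Gaussian with covariance at most the identity. By Jensen's inequality, replacing it by a standard Gaussian vector can only increase the mean of a convex function. Hence
\[
\cW(H_k)\le\cW(H_{k-1})+2^{-k-1}|I_k|^{-1/2}\,\E_g\sup_{f\in\cF_k}|\langle g,f\rangle| .
\]
The set $H_{k-1}$ is independent of the batch $I_k$, so \eqref{eq:contraction} yields
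\[
\sqrt{n_1}+\E\cW(H_k)\le(1+C2^{-k})\big(\sqrt{n_1}+\E\cW(H_{k-1})\big).
\]
The product of these factors converges, and $\cW(H_0)\le\sqrt r$. Thus $\E\cW(H_K)\le C\sqrt{n_1}$.
\end{proof}

\begin{lemma}\label{lem:separation}
$\kappa(V^TH_K)\,d(U,\hU)\le16\sqrt r\,\Delta$, and $\kappa(V^TH_0)\ge\kappa(\frac12\cB^r)-8\Delta_0$.
\end{lemma}

\begin{proof}
The criterion in Step 4 is at most $2\Delta$ at $U$, and hence at $\hU$. So
\[
|F(t,U^T\theta,u)-F(t,U^TP_{\hU}\theta,u)|\le4\Delta\qquad(|t|\le1,\ \norm\theta\le1,\ u\in V^TH_K).
\]
Let $\mu=\norm{(I-P_{\hU})U}$, and suppose $\mu>0$. Choose unit vectors $v$ and $e$ with $\hU^Tv=0$ and $U^Tv=\mu e$. For $\norm x\le1/2$ and $|h|\le1/2$, the vectors $Ux$ and $Ux+hv$ have the same image under $P_{\hU}$. Therefore
\[
|F(t,x+h\mu e,u)-F(t,x,u)|\le8\Delta .
\]
The segment from $x$ to $x_e$ lies in $\frac12\cB^r$ and is covered by at most $\lceil1/\mu\rceil\le2/\mu$ such steps. Thus $\kappa(V^TH_K)\le16\Delta/\mu$. The first claim follows since $d\le\sqrt r\mu$.

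For $\norm u\le1/2$, the vector $\eta=P_{\hV_0}Vu$ belongs to $H_0$. The same comparison of criteria, now in Step 2, gives $|F(t,x,u)-F(t,x,V^T\eta)|\le4\Delta_0$. This proves the second claim.
\end{proof}

It remains to find informative probes. Assume $1\le L<\infty$ and $m\ge2^{L+2}$, so that $K\ge L$. For $0<\lambda\le1$, set
\[
\bar\omega_j=\min\{\omega_j,L+1\},\qquad\Lambda=\operatorname{diag}(\lambda^{\bar\omega_1},\dots,\lambda^{\bar\omega_r}).
\]

\begin{lemma}\label{lem:probes}
For each $0\le k\le L$ there is a constant $A_k\ge1$ with the following property. For every $\nu>0$ there are $\lambda_\nu,C_\nu>0$ such that, if $\lambda\le\min\{\lambda_\nu,\sqrt{m/(m+n_2)}\}$, then with probability at least $1-C_\nu/(m\lambda^{2L})$ there are vectors
\[
\eta_j\in A_kH_k,\qquad\norm{\Lambda^{-1}V^T\eta_j-e_j}\le\nu\qquad\text{for all $j$ with $\omega_j\le k$}.
\]
The event and the vectors depend on the data only through $I_0,\dots,I_k$.
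\end{lemma}

\begin{proof}
Define $\Gamma_{t,x}(u)=e^{u^Tu/2}\,\E[e^{\ii(t\bar y+x^Tz+u^Tw)}w]$. Its power series is
\[
\Gamma_{t,x}(u)=\sum_\alpha\frac{(\ii u)^\alpha}{\sqrt{\alpha!}}\,\E\big[e^{\ii(t\bar y+x^Tz)}h_\alpha(w)\,w\big].
\]
By \eqref{eq:weight}, coordinate $j$ contains only terms with $\bar\omega\cdot\alpha\ge\bar\omega_j-1$. Hence
\[
\Gamma^\lambda_{t,x}(u)=\lambda\Lambda^{-1}\Gamma_{t,x}(\Lambda u)
\]
extends to an entire function of $(\lambda,u)$. At $\lambda=0$ it is a polynomial map in $u$. If $1\le k\le L$ and $\omega\cdot\alpha=k-1$, its coefficient of $u^\alpha$ is a nonzero multiple of the projection of $\E[e^{\ii(t\bar y+x^Tz)}h_\alpha(w)w]$ onto $T_k\cap T_{k-1}^\perp$.

The real and imaginary parts of these coefficients, for $|t|\le1$ and $\norm x\le1$, span $T_k\cap T_{k-1}^\perp$. Indeed, let $v\in T_k\cap T_{k-1}^\perp$ be orthogonal to all of them. By analyticity and Fourier uniqueness, $v\perp\E[g(\xi)h_\alpha(w)w]$ for all bounded $g$ when $\omega\cdot\alpha=k-1$. The same holds when $\omega\cdot\alpha<k-1$, since those vectors lie in $T_{k-1}$. So $v\perp T_k$, and $v=0$.

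We now use induction on $k$. The case $k=0$ is empty, with $A_0=1$. Let $\omega_j=k$. The monomials with $\omega\cdot\alpha=k-1$ involve only coordinates in $T_{k-1}$. Also, the values of a polynomial map on a neighborhood of $0$ span all its coefficients. Hence there is a finite representation
\[
e_j=\sum_l\operatorname{Re}\big[c_l\,\Gamma^0_{t_l,x_l}(u_l)\big],
\]
with $c_l\in\mathbb C$, $|t_l|\le1$, $\norm{x_l}\le1$, $u_l\in T_{k-1}$ and $\norm{u_l}_1\le1/A_{k-1}$. It does not depend on $\nu$ or $\lambda$.

Apply the induction hypothesis with an accuracy $\nu'\le\nu$, and work on its event. The vectors $\hat\eta_l=\sum_{j':\,\omega_{j'}<k}u_l^{(j')}\eta_{j'}$ belong to $H_{k-1}$, and $\hat u_l=\Lambda^{-1}V^T\hat\eta_l$ is within $\nu'$ of $u_l$. Put $\vartheta_l=(t_l,Ux_l,\hat\eta_l)\in\Theta(H_{k-1})$ and
\[
\eta_j=\frac{\lambda}{|I_k|}\sum_le^{\norm{\hat\eta_l}^2/2}\sum_{i\in I_k}\operatorname{Re}\big[c_le^{\ii\langle\vartheta_l,\chi_i\rangle}\big]\,b_i .
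\]
Given the earlier batches, $\Lambda^{-1}V^T\eta_j$ has mean $\sum_l\operatorname{Re}[c_l\Gamma^\lambda_{t_l,x_l}(\hat u_l)]$. By continuity, this is within $\nu/2$ of $e_j$ once $\nu'$ and $\lambda$ are small enough. Since $\norm{\lambda\Lambda^{-1}}\le\lambda^{-L}$ and $|I_k|\ge cm$, its total conditional variance is at most $C/(m\lambda^{2L})$. Chebyshev's inequality gives the required accuracy and probability.

Finally, $\norm{B_k}\le3\sqrt{m+n_2}$ with probability at least $1-e^{-m/2}$. On that event $\lambda\norm{B_k}/\sqrt{|I_k|}\le C$. So $\eta_j$ is a combination of the generators in Step 3 whose coefficients have bounded $\ell_1$ norm. Thus $\eta_j\in A_kH_k$ for a constant $A_k\ge A_{k-1}$ that does not depend on $\nu$ or $\lambda$.
\end{proof}

\textbf{We can now establish Theorem \ref{thm:upper}.} For $L=0$, Lemma \ref{lem:fourier} gives $\kappa(V^TH_K)\ge\kappa(\{0\})>0$. Part (a) then follows from Lemmas \ref{lem:width} and \ref{lem:separation}.

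Let $1\le L<\infty$. We may assume $m\ge2^{L+2}$, since otherwise $\varepsilon_L\ge c$. Apply Lemma \ref{lem:probes} with $k=L$ and $\nu=1/(2\sqrt r)$. On its event, define $M:T_L\to\R^r$ by $Me_j=\Lambda^{-1}V^T\eta_j$. This map is within $1/2$ of the inclusion in operator norm. For $u\in T_L$ with $\norm u_1\le1/A_L$, we have $\Lambda Mu\in V^TH_K$. The projections of these vectors $Mu$ onto $T_L$ cover the ball of radius $1/(2\sqrt rA_L)$ in $T_L$. Since $F$ is entire,
\[
F(t,x,\Lambda Mu)=\sum_{\omega\cdot\alpha\le L}\lambda^{\omega\cdot\alpha}F_\alpha(t,x)(Mu)^\alpha+O(\lambda^{L+1}),
\]
uniformly in $t,x,u,M$. The sum is a polynomial of degree at most $L$ in the projection of $Mu$ onto $T_L$. The supremum of such a polynomial on a fixed ball is at least a constant times its largest coefficient. Apply this to the difference of the expansions at $x$ and $x_e$. Lemma \ref{lem:fourier} gives
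\[
\kappa(V^TH_K)\ge c\lambda^L-C\lambda^{L+1}.
\]
Choose $\lambda=\lambda_0\sqrt{m/(m+n_2)}$ with a small constant $\lambda_0$. By Lemmas \ref{lem:width} and \ref{lem:separation},
\[
\E\,d(U,\hU)\le C\lambda^{-L}\sqrt{n_1/m}+\sqrt r\min\{1,C/(m\lambda^{2L})\}\le C\varepsilon_L .
\]

For (b), let $\kappa_0=\kappa(\frac12\cB^r)>0$. If $m\ge C(n_1+n_2)$, then $\E\Delta_0\le\kappa_0/32$. Changing one sample changes $\Delta_0$ by at most $C/m$. By the bounded differences inequality, $\Delta_0\le\kappa_0/16$ with probability at least $1-e^{-cm}$. On that event $\kappa(V^TH_K)\ge\kappa_0/2$ by Lemma \ref{lem:separation}. Hence $\E\,d\le C\E\Delta+\sqrt re^{-cm}\le C\sqrt{n_1/m}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first bound what can be learned about $V$ by an observer who is given every $z_i$. We then turn this into a bound on the information about $U$.

\subsubsection{Posterior Overlaps}

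Write $n=n_2$ and $q=m/n$, and assume $q\le1$. Let $V$ be a uniformly distributed frame, and let $\cD=(b_i,\xi_i)_{i\le m}$. Let $B$ have rows $b_i^T$, and put $W=BV$. Let $V'$ be a conditionally independent copy of $V$ given $\cD$. The \emph{overlap} is the $r\times r$ matrix $\rho=V^TV'$. We also use overlaps built in the same way from $m'$ samples, $0\le m'\le m$. Constants may now depend on the fixed integers and functions in each statement. Note that if $q$ is small, then $n\ge1/q$ is large.

We use Wilks' formula \cite[Section 8.4]{Anderson}. If $\Pi$ is a projection of rank $l$ independent of $V$, with $1\le l\le n-r$, then $\det(I-V^T\Pi V)$ is distributed as a product of independent $\mathrm{Beta}(\frac{n-l-j+1}2,\frac l2)$ variables, $j=1,\dots,r$. This determinant is at most $1-\norm{\Pi V}^2$. A $\mathrm{Beta}(x,x')$ variable has moment $\prod_{i=1}^J(1+\frac{x'}{x-i})$ of order $-J$ when $J<x$. So, for nonnegative integers with $l,r\le n/4$ and $J\le n/8$,
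\begin{equation}\label{eq:wilks}
\E(1-\norm{\Pi V}^2)^{-J}\le e^{4rJl/n}.
\end{equation}

\begin{lemma}\label{lem:basic}
Fix an even $J\ge2$. If $q\le c$, the overlap built from $m'\le m$ samples $\cD$ satisfies:
\begin{itemize}
\item[(i)] $\E\norm\rho^J\le Cq^{J/2}$ and $\E(1-\norm\rho)^{-J}\le C$;
\item[(ii)] $\norm{\rho_{jj'}}_{L^J}^2\le\norm{\rho_{jj}}_{L^J}\norm{\rho_{j'j'}}_{L^J}$;
\item[(iii)] $\displaystyle\E\rho_{jj}^J\le Cn^{-J}\sum_{i_1,\dots,i_J\le m'}\E\big(\E[w_{i_1}^{(j)}\cdots w_{i_J}^{(j)}\mid\cD]\big)^2+Cn^{-J/2}$.
\end{itemize}
The constants depend only on $r$ and $J$. The lemma holds for any conditional law of $\xi_i$ given $w_i$, and (ii) holds for all $q$.
\end{lemma}

\begin{proof}
Let $X=B^T(BB^T)^{-1}W$ be the projection of $V$ onto the row space of $B$, with $X=0$ if $m'=0$. Given $(\cD,W)$, the law of $V$ is invariant under rotations that fix this row space pointwise. So $V=X+O(I-X^TX)^{1/2}$, where $O$ is conditionally a uniform frame in $\ker B$. Decompose $V'$ in the same way. Then
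\begin{equation}\label{eq:rho}
\rho=X^TX'+(I-X^TX)^{1/2}\,O^TO'\,(I-X'^TX')^{1/2}.
\end{equation}
Put $\tau=\norm{O^TO'}$. The moments of projections of a uniform unit vector give $\E\tau^J\le Cn^{-J/2}$ and $\E\norm X^{2J}\le Cq^J$. Since $1/n\le q$, the first bound in (i) follows.

For unit vectors $v,v'$, put $x=\norm{Xv}$ and $x'=\norm{X'v'}$. From \eqref{eq:rho} and $xx'+\sqrt{(1-x^2)(1-x'^2)}\le1$,
\[
1-v^T\rho v'\ge(1-\tau)\sqrt{(1-x^2)(1-x'^2)}\ge\tfrac12(1-\tau^2)(1-\norm X^2)(1-\norm{X'}^2).
\]
H\"older's inequality and \eqref{eq:wilks} give the second bound in (i). For $\tau$, we apply \eqref{eq:wilks} inside $\ker B$.

For (ii), apply Cauchy--Schwarz to
\[
\E\rho_{jj'}^J=\E\big\langle\E[(Ve_j)^{\otimes J}\mid\cD],\ \E[(Ve_{j'})^{\otimes J}\mid\cD]\big\rangle .
\]
For (iii), the same identity for $X$ gives
\[
\E[(X^TX')_{jj}^J\mid\cD]=\norm{\E[(Xe_j)^{\otimes J}\mid\cD]}^2\le\sigma_{\min}(B)^{-2J}\,\norm{\E[(We_j)^{\otimes J}\mid\cD]}^2 ,
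\]
with Euclidean norms on tensors. For $q\le1/16$ we have $\sigma_{\min}(B)\ge\sqrt n/2$ outside an event of probability $e^{-cn}$. The left side never exceeds $1$. Combine this with \eqref{eq:rho} and the bound on $\tau$.
\end{proof}

We next remove the first $k\le m$ of the $\xi_i$. Put
\[
\cD^-=(b_i,\xi_i)_{i>k},\qquad\cG=(b_1,\dots,b_k,\cD^-).
\]
For $\beta=(\alpha_1,\dots,\alpha_k)\in(\mathbb N^r)^k$, let $h_\beta=\prod_{i\le k}h_{\alpha_i}(w_i)$ and $\psi_\beta=\E[h_\beta\mid\cG]$. The vectors $b_1,\dots,b_k$ are independent of $(V,\cD^-)$. Hence, given $\cD^-$, the variable $\psi_\beta$ is a polynomial of degree at most $|\beta|$ in these vectors. With $\rho$ built from $\cD^-$,
\begin{equation}\label{eq:replica}
\E[\psi_\beta\psi_{\beta'}\mid\cD^-]=\E\Big[\prod_{i\le k}R_{\alpha_i\alpha_i'}\ \Big|\ \cD^-\Big],\qquad R_{\alpha\alpha'}=\E_b\big[h_\alpha(V^Tb)h_{\alpha'}(V'^Tb)\big].
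\end{equation}
By Wick's formula \cite[Chapter 3]{Janson}, $R_{\alpha\alpha'}=0$ unless $|\alpha|=|\alpha'|$. If both equal $l$, then
\begin{equation}\label{eq:wick}
R_{\alpha\alpha'}=\frac1{\sqrt{\alpha!\,\alpha'!}}\sum_{\pi\in S_l}\prod_{t=1}^l\rho_{j_t\,j'_{\pi(t)}},\qquad|R_{\alpha\alpha'}|\le\norm\rho^l .
\end{equation}
Here $(j_t)$ and $(j'_t)$ list the coordinates with multiplicities $\alpha$ and $\alpha'$. The inequality holds because $R_{\alpha\alpha'}$ is a matrix element of $\rho^{\otimes l}$ between unit symmetric tensors.

Let $\Pb_0$ be the law under which $(w_i,\xi_i)_{i\le k}$ and $\cG$ keep their marginals but are independent. By \eqref{eq:replica} and \eqref{eq:wick},
\[
\sum_\beta\E\psi_\beta^2\le\E(1-\norm\rho)^{-rk}.
\]
Whenever the right side is finite,
\begin{equation}\label{eq:density}
\psi=\sum_\beta\psi_\beta h_\beta\quad\text{converges in $L^2(\Pb_0)$ and equals }\frac{d\Pb}{d\Pb_0}.
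\end{equation}
To see this, condition on $\cG$. The law of $(w_i)_{i\le k}$ has the same moments as $\psi$ times the standard Gaussian measure. Almost surely both have finite Laplace transforms, so they coincide. Moreover, under both laws, $(\xi_i)_{i\le k}$ is independent of $\cG$ given $(w_i)_{i\le k}$.

Write $\psi^{\le M}$ and $\psi^{>M}$ for the parts of \eqref{eq:density} with $|\beta|\le M$ and $|\beta|>M$.

\begin{lemma}\label{lem:density}
Fix $k,M\ge1$. If $q\le c$, then $\E_0\psi^2\le C$ and $\E_0(\psi^{>M})^2\le Cq^{M/2}$. Moreover, for every sub-$\sigma$-field $\mathcal H$,
\[
\Pb_0\big(\E_0[\psi\mid\mathcal H]<1/2\big)\le Cq^{M/2}.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from Lemma \ref{lem:basic}(i), Cauchy--Schwarz, and
\[
\E_0(\psi^{>M})^2\le\E\sum_{l>M}\binom{l+rk-1}{l}\norm\rho^l\le C\,\E\big[\norm\rho^M(1-\norm\rho)^{-rk}\big].
\]
Hypercontractivity \cite[Chapter 5]{Janson} states that a polynomial of degree at most $M$ in Gaussian variables has $L^J$ norm at most $(J-1)^{M/2}$ times its $L^2$ norm, for $J\ge2$. Apply it conditionally on $\cD^-$. For $1\le|\beta|\le M$,
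\[
\E\psi_\beta^{2M}\le C\,\E\big(\E[\psi_\beta^2\mid\cD^-]\big)^M\le C\,\E\norm\rho^M\le Cq^{M/2}.
\]
Hence $\E_0(\psi^{\le M}-1)^{2M}\le Cq^{M/2}$. Conditional expectation contracts $L^2$ and $L^{2M}$. Apply Markov's inequality at level $1/4$ to the conditional expectations of $\psi^{\le M}-1$ and $\psi^{>M}$.
\end{proof}

For an integer $\ell\ge0$, put
\[
\delta_j=\max\{q^{\min\{\omega_j,\ell\}},\ n^{-1/2}\}\le1,
\]
and let $\delta^\alpha$ denote the monomial in $\delta_1,\dots,\delta_r$ with exponent $\alpha$. Let $(\mathrm O_\ell)$ be the following statement: for every even $J$, we have $\norm{\rho_{jj}}_{L^J}\le C_J\delta_j$ for all $j$, all $1\le m\le n$, and all overlaps built from at most $m$ samples. Under $(\mathrm O_\ell)$, Lemma \ref{lem:basic}(ii), \eqref{eq:replica}, \eqref{eq:wick} and H\"older's inequality give
\begin{equation}\label{eq:coef}
\E\psi_\beta^2\le C_\beta\prod_{i\le k}\delta^{\alpha_i}.
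\end{equation}
For a function $f$ of $(w,\xi)$, define
\[
\delta(f)=\sup\{\delta^\alpha:\ \E[f\,h_\alpha(w)\mid\xi]\ne0\},\qquad\sup\emptyset=0 .
\]

\begin{lemma}\label{lem:cavity}
Assume $(\mathrm O_\ell)$. Fix $A\ge0$ and functions $f_1,\dots,f_k\in L^{2+\gamma}$, where $\gamma>0$. For $k\le m\le n$,
\[
\E\Big(\E\Big[\prod_{i\le k}f_i(w_i,\xi_i)\ \Big|\ \cD\Big]\Big)^2\le C\Big(\prod_{i\le k}\delta(f_i)+q^A\Big).
\]
\end{lemma}

\begin{proof}
Let $f$ be the product. The pairs $(w_i,\xi_i)$ are i.i.d., so $f\in L^{2+\gamma}$. Fix an integer $M\ge1$ with $M\gamma/(16(2+\gamma))\ge A$. The claim is trivial if $q$ exceeds a positive constant, so we may use Lemma \ref{lem:density}. Bayes' formula gives $\E[f\mid\cD]=(N+N')/D$, where
\[
D=\E_0[\psi\mid\cD],\qquad N=\E_0[f\psi^{\le M}\mid\cD],\qquad N'=\E_0[f\psi^{>M}\mid\cD].
\]
We have
\[
N=\sum_{|\beta|\le M}\psi_\beta\prod_{i\le k}\E[f_ih_{\alpha_i}(w_i)\mid\xi_i].
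\]
Each conditional expectation lies in $L^2$, and the factors are independent under $\Pb_0$. By \eqref{eq:coef}, $\E_0N^2\le C\prod_i\delta(f_i)$. By Cauchy--Schwarz, $\E_0|N'|\le Cq^{M/4}$.

Let $G=\{D\ge1/2,\ |N'|\le q^{M/8}\}$. Then $\Pb_0(G^c)\le Cq^{M/8}$. Since $\E_0\psi^2\le C$, it follows that $\Pb(G^c)\le Cq^{M/16}$. On $G$,
\[
\E\big[(\E[f\mid\cD])^2;G\big]=\E_0\big[(N+N')^2/D;G\big]\le4\E_0N^2+4q^{M/4}.
\]
By H\"older's inequality, $G^c$ contributes at most $\norm f_{L^{2+\gamma}}^2\Pb(G^c)^{\gamma/(2+\gamma)}\le Cq^A$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Statement $(\mathrm O_\ell)$ holds for every $\ell\ge0$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Assume $(\mathrm O_\ell)$, and fix $j$ and $J$. The desired bound increases with $m$. It is trivial for $q\ge c$, and it holds for zero samples by Lemma \ref{lem:basic}(iii). So we consider exactly $m$ samples, with $q\le c$.

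If one factor of $\delta^\alpha$ equals $n^{-1/2}$, then $\delta^\alpha\le n^{-1/2}$. Otherwise $\delta^\alpha\le q^{\min\{\omega\cdot\alpha,\ell\}}$. By \eqref{eq:weight},
\[
\delta(w^{(j)})\le\nu,\qquad\text{where }\nu=\max\{q^{\min\{\omega_j-1,\ell\}},\ n^{-1/2}\}.
\]
Consider the tuples in Lemma \ref{lem:basic}(iii) in which exactly $t$ indices occur once. There are at most $Cm^{t+(J-t)/2}$ of them. Apply Lemma \ref{lem:cavity} with $A=J\ell$, taking each $f_i$ to be a power of $w^{(j)}$. Each such tuple contributes at most $C(\nu^t+q^{J\ell})\le C\nu^t$. The sum over all tuples is therefore at most $C(m\nu+\sqrt m)^J$. It follows that
\[
\norm{\rho_{jj}}_{L^J}\le C(q\nu+n^{-1/2})\le C\big(q^{\min\{\omega_j,\ell+1\}}+n^{-1/2}\big).\qedhere
\]
\end{proof}

\subsubsection{Information in an Invisible Direction}

We write $\MI$ for mutual information. Rotating the coordinates of $z$ does not change the risk. If $1\le L<\infty$, we may thus assume that $e_1$ is invisible at level $L-1$. If $L=\infty$, Lemma \ref{lem:fourier} lets us assume that $e_1$ is invisible at all levels. Put $\xi^\circ=(z^{(2)},\dots,z^{(r)},y)$. For a regular link, let $S=s^{(1)}(z_1,w_1,y_1)$. In the next lemma, $\cG$ is defined with $k=1$.

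\begin{lemma}\label{lem:info}
Let $1\le L<\infty$. For $q\le c$,
\[
m\,\MI\big(z_1^{(1)};\,\xi_1^\circ,\cG\big)\le C\big(mq^L+\sqrt{mq^L}+q\big).
\]
If the link is regular, then $m\,\E(\E[S\mid\cD])^2\le C(mq^L+1)$ for all $q\le1$.
\end{lemma}

\begin{proof}
Let $\zeta_\alpha=\E[h_\alpha(w)\mid\xi]$ and $\zeta_\alpha^\circ=\E[h_\alpha(w)\mid\xi^\circ]$. For bounded $\varphi,g$ and $p\in\cP_{L-1}$, invisibility gives
\begin{equation}\label{eq:factor}
\E[\varphi(z^{(1)})\,g(\xi^\circ)\,p(w)]=\E[\varphi(z^{(1)})]\ \E[g(\xi^\circ)\,p(w)].
\end{equation}
So $z^{(1)}$ is independent of $\xi^\circ$, and $\zeta_\alpha=\zeta_\alpha^\circ$ when $\omega\cdot\alpha<L$. Let $\mathcal A=\{\alpha:\zeta_\alpha\ne\zeta_\alpha^\circ\}$. Every $\alpha\in\mathcal A$ has $\omega\cdot\alpha\ge L$ and $\zeta_\alpha\ne0$.

Take $\ell=L$ in the definition of $\delta$. We claim that
\begin{equation}\label{eq:three}
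m\,\delta^\alpha\le\max\{mq^L,\ \sqrt{mq^L},\ q\}\qquad(\alpha\in\mathcal A).
\end{equation}
Count, with multiplicity, the factors of $\delta^\alpha$ that equal $n^{-1/2}$. If there are none, then $\delta^\alpha\le q^L$. If there are at least two, then $m\delta^\alpha\le m/n=q$. Suppose there is exactly one, at coordinate $j$, and put $\alpha'=\alpha-e_j$. Then $h_\alpha=w^{(j)}h_{\alpha'}$, so \eqref{eq:weight} gives $\omega\cdot\alpha'\ge\omega_j-1$. Also $\omega\cdot\alpha'+\omega_j\ge L$. Hence $\omega\cdot\alpha'\ge(L-1)/2$, and
\[
m\delta^\alpha\le mn^{-1/2}q^{(L-1)/2}=\sqrt{mq^L}.
\]
This proves \eqref{eq:three}.

Let $D=\E_0[\psi\mid\xi_1,\cG]$ and $D^\circ=\E_0[\psi\mid\xi_1^\circ,\cG]$. Since $z^{(1)}$ is independent of $\xi^\circ$, the mutual information in the lemma equals $\E_0[D\log(D/D^\circ)]$. On $\{D^\circ\ge1/2\}$, use $\log x\le x-1$. On the complement, use $D\log D\le D^2$ and $-D^\circ\log D^\circ\le1/e$. Because $D^\circ$ is a conditional expectation of $D$, this gives
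\[
\MI\big(z_1^{(1)};\,\xi_1^\circ,\cG\big)\le2\,\E_0(D-D^\circ)^2+\Pb_0(D^\circ<1/2).
\]
Now $D-D^\circ=\sum_{\alpha\in\mathcal A}\psi_\alpha(\zeta_\alpha-\zeta_\alpha^\circ)$. By Lemma \ref{lem:density} with $M=2L$, the terms with $|\alpha|>2L$ and the probability contribute at most $Cq^L$. The finitely many remaining terms are bounded by Lemma \ref{lem:overlap}, \eqref{eq:coef} and \eqref{eq:three}. This proves the first claim.

For a regular link, let $\varphi$ be smooth with compact support, and let $g$ be bounded. Integration by parts gives
\[
\E[s^{(1)}h_\alpha(w)\varphi(z^{(1)})g(\xi^\circ)]=\E\big[\zeta_\alpha\,g(\xi^\circ)\,\big(z^{(1)}\varphi(z^{(1)})-\varphi'(z^{(1)})\big)\big].
\]
If $\alpha\notin\mathcal A$, the right side factorizes and vanishes. So $\E[s^{(1)}h_\alpha(w)\mid\xi]=0$ for $\alpha\notin\mathcal A$. The second claim follows from \eqref{eq:three} and Lemma \ref{lem:cavity}, with $k=1$ and $A=L$.
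\end{proof}

For $L=\infty$ we use a different prior on $V$. Split $w=(\check w,\tilde w)$ into its coordinates of finite and infinite weight. Fix the columns of $V$ of finite weight to be the first standard basis vectors, so that $b=(\check w,\tilde b)$. Draw the other columns uniformly from the orthogonal complement. Let $\tilde B$ have rows $\tilde b_i^T$, and put $\bar\xi=(\xi,\check w)$.

\begin{lemma}\label{lem:infinite}
Let $L=\infty$. Then $z^{(1)}$ is independent of $(\xi^\circ,\check w)$. Under the prior above, $\MI((\bar\xi_i)_{i\le m};\tilde B)\le Cm/n_2$ whenever $m\le cn_2$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:factor} holds for every polynomial $p$ in $\check w$. By \eqref{eq:weight}, also $\E[g(\xi)p(\check w)\tilde w]=0$ for bounded $g$. Polynomials are dense in Gaussian $L^2$. This gives the independence claim and $\E[\tilde w\mid\bar\xi]=0$.

Let $r'$ be the dimension of $\tilde w$. If $r'=0$, the mutual information is zero. Otherwise apply \eqref{eq:replica}--\eqref{eq:density} to $(\tilde b,\tilde w,\bar\xi)$ with $k=m$. Those identities hold for any conditional law of $\bar\xi$ given $\tilde w$. Here $\rho$ is the overlap of two independent uniform frames with $r'$ columns, in dimension at least $n_2-r$. For $m\le cn_2$, \eqref{eq:wilks} shows that $\E(1-\norm\rho)^{-r'm}<\infty$, so \eqref{eq:density} applies.

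The joint law of $((\bar\xi_i)_i,\tilde B)$ thus has density
\[
D=\sum_\beta\psi_\beta\prod_{i\le m}\E[h_{\alpha_i}(\tilde w_i)\mid\bar\xi_i]
\]
with respect to the product of its marginals. Each conditional expectation has $L^2$ norm at most $1$, and it vanishes when $|\alpha_i|=1$. By \eqref{eq:replica} and \eqref{eq:wick},
\[
\E_0D^2\le\E\,\Phi(\norm\rho)^m,\qquad\Phi(x)=1+\sum_{l\ge2}\binom{l+r'-1}{l}^2x^l .
\]
The function $\Phi$ is $1+O(x^2)$ near $0$, and grows like a power of $1/(1-x)$ near $1$. So $\Phi(x)\le(1-x^2)^{-J}$ on $[0,1)$ for an integer $J$ depending only on $r'$. By \eqref{eq:wilks}, $\E_0D^2\le e^{Cm/n_2}$ for $m\le cn_2$. By Jensen's inequality, the mutual information is at most $\log\E_0D^2$.
\end{proof}

\subsubsection{From Information to Risk}

Let $n'=n_1-r$, so that $n'\ge\max\{1,n_1/(r+1)\}$. Fix $0<\mu\le1/\sqrt2$, and draw $\varsigma$ uniformly from $\{\pm1\}^{n'}$. Let $U_\varsigma$ have columns
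\[
\sqrt{1-\mu^2}\,e_1+\mu\,(0_r,\varsigma)/\sqrt{n'},\quad e_2,\ \dots,\ e_r .
\]
Draw $V$ independently from either of the priors above. Split $a_i=(a_i^\circ,\tilde a_i)\in\R^r\times\R^{n'}$, and define
\[
x_i=\langle\varsigma,\tilde a_i\rangle/\sqrt{n'},\qquad x=(x_i)_{i\le m},\qquad\cE=(a_i^\circ,b_i,y_i)_{i\le m}.
\]
The law of $(x,\cE)$ does not depend on $\varsigma$. We will use the rotation
\begin{equation}\label{eq:rotate}
z_i^{(1)}=\sqrt{1-\mu^2}\,a_i^{(1)}+\mu x_i,\qquad\tilde x_i=-\mu a_i^{(1)}+\sqrt{1-\mu^2}\,x_i .
\end{equation}
The $\tilde x_i$ are i.i.d.\ standard Gaussian and independent of $(V,\cD)$.

\begin{lemma}\label{lem:assouad}
If $\MI(x;\cE)\le n'/8$, then $\mathcal R\ge\mu/(4\sqrt2)$.
\end{lemma}

\begin{proof}
Consider the reference law under which the $\tilde a_i$ are i.i.d.\ standard Gaussian and independent of $\cE$. The law of the data given $\varsigma$ has Kullback--Leibler divergence exactly $\MI(x;\cE)$ from it. This is because the components of the $\tilde a_i$ orthogonal to $\varsigma$ are independent noise under both laws. Hence
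\[
\sum_j\MI(\varsigma_j;\text{data})\le\MI(\varsigma;\text{data})\le n'/8 .
\]
By Pinsker's inequality, any estimate of $\varsigma_j$ errs with probability at least $\frac12-\sqrt{\MI(\varsigma_j;\text{data})/2}$. So the expected fraction of wrong signs is at least $1/4$.

If $\varsigma$ and $\varsigma'$ differ in a fraction $h$ of their coordinates, then
\[
d(U_\varsigma,U_{\varsigma'})^2=1-(1-2\mu^2h)^2\ge2\mu^2h\ge2\mu^2h^2 .
\]
Given $\hU$, choose $\hat\varsigma$ with $U_{\hat\varsigma}$ nearest to $\hU$. Then $d(U_\varsigma,\hU)\ge\frac12d(U_\varsigma,U_{\hat\varsigma})$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:single}
Under the uniform prior on $V$, for all $m$,
\[
\MI(x;\cE)\le m\,\MI\big(z_1^{(1)};\,\xi_1^\circ,\cG\big).
\]
If the link is regular, then also $\MI(x;\cE)\le\frac12\mu^2m\,\E(\E[S\mid\cD])^2$.
\end{lemma}

\begin{proof}
Let $Y=(\cE,x_2,\dots,x_m)$. The chain rule, independence of the $x_i$, and exchangeability give $\MI(x;\cE)\le m\,\MI(x_1;Y)$. By \eqref{eq:rotate}, $Y$ is equivalent to $(a_1^{(1)},Y')$, where $Y'=(\xi_1^\circ,\cG,\tilde x_2,\dots,\tilde x_m)$. Since $x_1$ is independent of $a_1^{(1)}$,
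\[
\MI(x_1;Y)\le\MI(x_1,a_1^{(1)};Y')=\MI(z_1^{(1)},\tilde x_1;Y')=\MI(z_1^{(1)};\,\xi_1^\circ,\cG).
\]

For a regular link, integrate by parts in $x_1$. For smooth compactly supported $\varphi$ and bounded $g$,
\[
\E[(x_1\varphi(x_1)-\varphi'(x_1))\,g(Y)]=\mu\,\E[S\,\varphi(x_1)\,g(Y)].
\]
Thus, almost surely, the law of $x_1$ given $Y$ has a locally absolutely continuous density $f$ relative to $N(0,1)$, and $f'=\mu\,\E[S\mid x_1,Y]\,f$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\int f\log f\le\frac12\int f'^2/f$, with both integrals taken against $N(0,1)$. Therefore
\[
\MI(x_1;Y)\le\tfrac12\mu^2\,\E(\E[S\mid x_1,Y])^2 .
\]
Finally, $(x_1,Y)$ is equivalent to $(\cD,\tilde x_1,\dots,\tilde x_m)$, so $\E[S\mid x_1,Y]=\E[S\mid\cD]$.
\end{proof}

\textbf{We can now establish Theorem \ref{thm:lower}.} For (a), first let $m\le cn_1$. Fix $V$, draw $U$ uniformly, and let $U'$ be a conditionally independent copy of $U$ given the data. Apply Lemma \ref{lem:basic}(i) with $a_i$, $U$ and $(b_i,y_i)$ in place of $b_i$, $V$ and $\xi_i$. For small $c$ it gives $\E\norm{U^TU'}\le1/2$. Since $d(U,U')\ge1-\norm{U^TU'}$, every estimator satisfies
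\[
2\,\E\,d(U,\hU)\ge\E\,d(U,U')\ge1/2 .
\]
This proves (a) when $L=0$ or $n_2\le n_1$, because then $m_L^*\le2n_1$.

Now let $n_1<n_2$ and $m\le cm_L^*$, so that $q\le2c$. Take $\mu=1/\sqrt2$. By Lemma \ref{lem:assouad}, it suffices to show that $\MI(x;\cE)\le n'/8$. If $1\le L<\infty$, then $mq^L\le(2c)^{L+1}n_1$. Lemmas \ref{lem:info} and \ref{lem:single} give the required bound for small $c$. If $L=\infty$, use the prior of Lemma \ref{lem:infinite}. By that lemma and \eqref{eq:rotate}, $x$ is independent of $(a_i^\circ,y_i,\check w_i)_i$. Hence
\[
\MI(x;\cE)=\MI\big(x;\tilde B\mid(a_i^\circ,y_i,\check w_i)_i\big)\le\MI\big((\tilde x_i,\bar\xi_i)_i;\tilde B\big)=\MI\big((\bar\xi_i)_i;\tilde B\big)\le Cq .
\]
This is at most $1/8$ for small $c$, which completes (a).

For (b), let $\mathcal J=m\,\E(\E[S\mid\cD])^2$ under the uniform prior on $V$. This number does not depend on $\mu$. Choose $\mu^2=\min\{1/2,\ n'/(4\mathcal J)\}$. Lemmas \ref{lem:assouad} and \ref{lem:single} give
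\[
\mathcal R\ge c\min\{1,\sqrt{n_1/\mathcal J}\}.
\]
We always have $\mathcal J\le m\,\E S^2\le Cm$. This proves the first bound in (b). It also proves the second when $L=0$ or $m\ge n_2$, since then $\varepsilon_L\le2^{L/2}\sqrt{n_1/m}$. If $1\le L<\infty$ and $m<n_2$, Lemma \ref{lem:info} gives $\mathcal J\le C(mq^L+1)$. Therefore
\[
\mathcal R\ge c\min\Big\{1,\sqrt{\frac{n_1}{mq^L}}\Big\}\ge c'\min\{1,\varepsilon_L\},
\]
which completes the proof. \qed

\end{document}
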